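# Maximum Likelihood Training Can Destroy the Guarantees of Differentiable Double Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what happens to approximation guarantees when a submodular function is learned through the algorithm that maximizes it. Tschiatschek, Sahin and Krause smoothed the double greedy algorithm, proved that it keeps its ratio up to an additive error, and trained it by maximizing the likelihood of observed solutions. We show that, for a fixed order of $n$ items, the worst-case ratio of the trained algorithm is $\Theta(2^{-n})$. This holds for both of their smoothings, at every temperature, with exact maximizers as data, and with the likelihood optimized over all submodular functions. A uniformly random set has ratio $1/4$. Fitting only modular functions avoids the collapse: if the data have on average an $\alpha$ fraction of the optimal value, the worst-case ratio is $\Theta(\alpha^2)$, independently of $n$. The latter result rests on a new correlation gap inequality for non-negative, non-monotone submodular functions.

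## 1 Introduction

In summarization and recommendation, one observes good sets but not the utility that makes them good. A natural response is to fit a submodular function to these sets and to predict by maximizing it.

Tschiatschek, Sahin and Krause [2018] combined the two steps. Their algorithm PD²Greedy is a smooth version of double greedy [Buchbinder et al., 2015]. On a given non-negative submodular function, it achieves ratio $1/2$ or $1/3$, depending on the smoothing, up to an additive error. Its output has a differentiable likelihood, which they maximize to learn a surrogate $h$ for the unknown utility $f$. They state, without a theorem, that running the algorithm on this surrogate yields approximate maximizers of $f$.

Their guarantees, however, measure the output by the function supplied to the algorithm. After training, that function is $h$. We ask how far the guarantees can be extended to $f$, and answer the question up to a constant factor.

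We prove the following for non-negative submodular utilities:

1. With exact maximizers as data and all submodular functions as hypotheses, the worst-case ratio after training lies between $2^{-n}$ and $128\cdot 2^{-n}$. In our example, $f$ is the cut function of a directed path with two edges, and the items are sorted by empirical frequency. Every optimum of the likelihood fails.
2. The ratio can also tend to zero when the data are uniform over all maximizers. For the sigmoid smoothing and a one-parameter convex class containing $f$, it can tend to zero with a unique maximizer and a random item order.
3. With modular hypotheses, data of average quality $\alpha$ give ratio at least $\alpha^2/26$, and $\alpha^2$ cannot be exceeded in general. Enlarging the class so that it contains the true utility can therefore cost an exponential factor.

## 2 Notation & Problem Setting

**Notation.** The ground set $\mathcal V=\{e_1,\dots,e_n\}$ is ordered. We identify a set with its indicator vector $x$. A function $f$ is submodular if $f(S+e)-f(S)$ is non-increasing in $S\subseteq\mathcal V-e$. Throughout, $f$ is non-negative and submodular, and $\mathrm{OPT}=\max_S f(S)>0$. Its multilinear extension $F(y)$ is the expected value of a set containing each $e_i$ independently with probability $y_i$. We call a submodular function *pairwise* if it has the form

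$$h(x)=\sum_i\beta_ix_i-\sum_{j<i}w_{ji}x_jx_i,\qquad w_{ji}\ge0. \tag{1}$$

**The algorithm.** PD²Greedy decides the items in order. Let $z\subseteq\{e_1,\dots,e_{i-1}\}$ be the items accepted so far, called the *prefix*, and let $Y=z\cup\{e_i,\dots,e_n\}$. On input $h$, the algorithm accepts $e_i$ with probability

$$p_i(z)=g(a_i,b_i),\qquad a_i=h(z+e_i)-h(z),\quad b_i=h(Y-e_i)-h(Y).$$

We write $P_h$ for the output distribution. Adding a constant to $h$ does not change it.

We call the link $g$, with values in $[0,1]$, *regular* if

- $g(a,b)$ is non-decreasing in $a$ and non-increasing in $b$, and
- for each $W\ge0$, the map $a\mapsto g(a,W-a)$ is continuous, with limit $0$ at $-\infty$ and limit $1$ at $+\infty$.

Tschiatschek et al. use two links, both regular at every temperature $t>0$. The *sigmoid link* is $\sigma((a-b)/t)$, where $\sigma(\xi)=1/(1+e^{-\xi})$. The *softplus link* is $a'/(a'+b')$, where $a'=\log(1+e^{a/t})$ and $b'=\log(1+e^{b/t})$.

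**Problem setting.** The data are a multiset $\mathcal X$ of subsets of one ground set. Given a class $\mathcal H$, training maximizes

$$L(h)=\frac1{|\mathcal X|}\sum_{X\in\mathcal X}\log P_h(X)\qquad\text{over }h\in\mathcal H. \tag{2}$$

The supremum need not be attained. We therefore call $P$ a *fitted distribution* if it is the limit of $P_{h_k}$ for a sequence $h_k\in\mathcal H$ with $L(h_k)\to\sup_{\mathcal H}L$. Fitted distributions exist by compactness, and every exact maximizer of (2) gives one. The *ratio* of $P$ is $\mathbb E_Pf/\mathrm{OPT}$.

## 3 Fitting Submodular Functions

Our main result says that the trivial guarantee for maximum likelihood is the best possible one, up to a constant factor.

**Theorem 1.** *Let $g$ be regular and $n\ge8$. Let $\mathcal H$ be any class of submodular functions that contains, up to additive constants, all pairwise functions with at most $2n$ non-zero weights $w_{ji}$.*

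*(a) If all training sets maximize $f$, every fitted distribution has ratio at least $2^{-n}$.*

*(b) There are a directed cut function $f$ with two edges and a multiset of its maximizers for which every fitted distribution has ratio at most $128\cdot2^{-n}$. The items are in non-increasing order of empirical frequency.*

The theorem covers the class of all submodular functions. It also covers the FLID model from the experiments of Tschiatschek et al., provided there are at least $2n$ latent dimensions. Indeed, a dimension with weight $w$ on two items and weight zero elsewhere contributes $-wx_ix_j$.

The example has parameters $m=n-5$ and $K=2^{m+1}$. The items are $r_1,\dots,r_m,c,u,d,v,s$, in this order. The utility is the cut function of the path $u\to s\to v$,

$$f(x)=x_u(1-x_s)+x_s(1-x_v).$$

Its maximum is $1$, and it vanishes whenever $x_u=0$ and $x_v=1$. Table 1 lists the data.

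| Row | Items among $r_1,\dots,r_m$ | $c$ | $u$ | $d$ | $v$ | $s$ | Copies |
|---|---|---|---|---|---|---|---|
| $O$ | none | 1 | 0 | 1 | 0 | 1 | $mK^2$ |
| $L_j$ | only $r_j$ | 1 | 0 | 0 | 0 | 1 | $1$ for each $j\le m$ |
| $U_j$ | all except $r_j$ | 1 | 1 | 0 | 1 | 0 | $K$ for each $j\le m$ |
| $T_1$ | all | 0 | 0 | 1 | 0 | 1 | $K+m$ |
| $T_2$ | all | 0 | 1 | 1 | 0 | 0 | $(m-2)K$ |
| $T_3$ | all | 0 | 1 | 0 | 1 | 0 | $mK^2-(m-2)K$ |

*Table 1: Training data for Theorem 1. Every row maximizes $f$.*

We outline the argument here and prove the theorem in Appendix A. By submodularity, accepting more items early can only lower later acceptance probabilities. Where the data show the opposite trend, the best fit gives the rows involved one common probability.

The items $r_i$ are almost always all present or all absent in the data, so the fitted algorithm draws them as independent, nearly fair coins. It almost always obtains a mixed pattern, which lies above that of some $L_j$ and below that of some $U_k$. The frequent row $O$ then makes it reject $u$. The item $d$ separates $O$ from the rows $L_j$ and $U_k$, so $O$ has no influence on the decision about $v$. The rows $U_k$ outweigh the rows $L_j$, and $v$ is accepted. No choice of $s$ can repair these two decisions.

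**Sample size and scale.** Ratio $\epsilon$ is reached with $O(\log(1/\epsilon))$ items and $O(\epsilon^{-2}\log(1/\epsilon))$ samples. Since (2) depends only on the empirical distribution, the population likelihood of that distribution fails in the same way. Rescaling $f$ changes neither the data nor the ratio, so the additive error of smoothing does not explain the failure.

**Ties among maximizers.** Table 1 gives the maximizers very unequal weights. The ratio can tend to zero without this feature (Appendix B).

**Theorem 2.** *Let $g$ be regular and let $\mathcal H$ be the class of all submodular functions. For infinitely many $n$, there are a utility $f$ and an item order with the following property. If $\mathcal X$ consists of all maximizers of $f$, once each, then every fitted distribution has ratio $O(\sqrt{\log n/n})$.*

**Random item orders.** For a smaller class, neither ties nor a prescribed order are needed (Appendix C).

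**Theorem 3.** *Use the sigmoid link at any temperature. For all large $n$ divisible by $3$, there are non-negative submodular functions $f$ and $h_0$ such that $f$ has a unique maximizer $X$ and the following holds. Let $\mathcal H$ be the segment from $h_0$ to $f$, let $\mathcal X=\{X\}$, and use one uniformly random order for training and testing. With probability $1-2^{-\Omega(\sqrt n)}$, the unique maximizer of (2) is $h_0$, and $P_{h_0}$ has ratio $O(n^{-1/2})$. In every order, $P_f$ has ratio $1-O(n^{-1/2})$.*

**Comparison with other likelihoods.** Theorem 1 is not a general fact about maximum likelihood. Consider the log-submodular model $P_h(S)\propto e^{h(S)}$ [Djolonga and Krause, 2014], fitted over a convex cone containing $f$. Comparing $h_k$ with $h_k+\lambda f$ shows that a fitted distribution satisfies $\lambda\mathbb E_{\mathcal X}f\le\log\mathbb E_Pe^{\lambda f}$ for all $\lambda>0$. Letting $\lambda\to0$ gives the standard moment condition $\mathbb E_Pf\ge\mathbb E_{\mathcal X}f$. That model, although intractable in general, thus has ratio $1$ on Table 1.

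## 4 Fitting Modular Functions

Now let $\mathcal H$ be the class of modular functions, with any regular link. Each $P_h$ is a product distribution, and every product distribution is a limit of these. The unique fitted distribution therefore includes the items independently with their empirical frequencies $\bar x$. Its value is $F(\bar x)$, in every item order.

For non-monotone functions, replacing a distribution by the product of its marginals can lose an unbounded factor. We show that a large loss is possible only if the distribution was already far from optimal.

**Theorem 4.** *Let $f$ be non-negative and submodular. If a random set has marginals $\bar x$ and expected value $\alpha\cdot\mathrm{OPT}$, then*

$$F(\bar x)\ge\frac{\alpha^2}{26}\,\mathrm{OPT}.$$

*For every $\alpha\in[0,1]$, there is an example with $F(\bar x)=\alpha^2\,\mathrm{OPT}$.*

In terms of the concave closure $f^+(y)$, the largest expected value of a distribution with marginals $y$, the theorem reads

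$$f^+(y)^2\le26\,F(y)\,\mathrm{OPT}\qquad\text{for all }y\in[0,1]^n.$$

The proof is in Appendix D. We view each sample as a modification of the majority set, adding some rare items and deleting some common ones. If $F(\bar x)$ is small, additions and deletions are valuable only when they come from the same sample. The values of independent modifications then nearly add up, and combining about $2/\alpha$ of them would exceed $\mathrm{OPT}$.

**Exact maximizers.** Even for $\alpha=1$, the modular fit does not guarantee $1/2$. Take disjoint sets $A,B$ of size $k$ and one more item $s$, and let

$$f(S)=\mathbf 1[S\cap(A+s)\ne\emptyset]+\mathbf 1[B+s\not\subseteq S]-1.$$

This function is submodular and takes values in $\{0,1\}$. Train on the $2k$ maximizers $B+e$ for $e\in A$, and $B-e+s$ for $e\in B$. Conditioning on $s$ gives $F(\bar x)=1-(1-\frac1{2k})^k$, which tends to $1-e^{-1/2}<0.394$.

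## 5 Changing the Training Objective

For mixtures of known components, a max-min objective in the style of apprenticeship learning [Syed and Schapire, 2007] does transfer the guarantee to $f$. The continuity provided by smoothing allows a single surrogate to suffice.

**Proposition 5.** *Let $\mathcal H$ be the convex hull of set functions $\phi_1,\dots,\phi_k$. Suppose that $P_h$ is continuous on $\mathcal H$ and that $\mathbb E_{P_h}h\ge\rho\max_Sh(S)-\epsilon$ for all $h\in\mathcal H$, where $\rho\ge0$. Let $\hat h\in\mathcal H$ maximize $\min_jG_j(h)$, where $G_j(h)=\mathbb E_{P_h}\phi_j-\rho\,\mathbb E_{\mathcal X}\phi_j$. Then $\mathbb E_{P_{\hat h}}f\ge\rho\,\mathbb E_{\mathcal X}f-\epsilon$ for all $f\in\mathcal H$.*

*Proof.* Let $h_\theta=\sum_j\theta_j\phi_j$, and let $\Pi$ be the Euclidean projection onto the simplex. By Brouwer's theorem, $\theta\mapsto\Pi(\theta-G(h_\theta))$ has a fixed point. There, $\langle G(h_\theta),\theta'-\theta\rangle\ge0$ for all $\theta'$ in the simplex. Hence

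$$\min_jG_j(h_\theta)\ge\langle G(h_\theta),\theta\rangle=\mathbb E_{P_{h_\theta}}h_\theta-\rho\,\mathbb E_{\mathcal X}h_\theta\ge-\epsilon.$$

So $G_j(\hat h)\ge-\epsilon$ for all $j$, and the claim follows by taking convex combinations. ∎

For non-negative submodular components, Theorem 1 of Tschiatschek et al. supplies the hypothesis with $\rho=1/2$, for the softplus link and $t<2\epsilon/(n\log2)$. We do not claim that $\hat h$ can be found efficiently.

## 6 Related Work

Sakaue [2021] proves guarantees for smoothed greedy algorithms, again measured by the input function. Wilder et al. [2019] train through a continuous relaxation with access to the true utility. Ou et al. [2022] learn from optimal subsets using variational inference. We know of no earlier bound, positive or negative, on the true utility of PD²Greedy after training by (2).

Kulesza and Pereira [2007] showed that structured learning can fail with an inference method that has an approximation guarantee. Lin and Bilmes [2012] give risk bounds for large-margin learning of submodular mixtures. Objective (2) is a form of behavior cloning, where errors are known to compound [Ross and Bagnell, 2010]. Rohatgi et al. [2025] show that the log-loss can fail badly for suitably constructed misspecified classes. Our examples use this idea of drifting away from the data. In Theorem 1, however, the class is dictated by submodularity, contains the true utility, and forces the wrong decisions at every optimum. Lemma 8 below is the standard pooling criterion of isotonic regression [Robertson et al., 1988].

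For monotone submodular functions, $F\ge(1-1/e)f^+$ [Calinescu et al., 2007]. For non-monotone functions, Rubinstein and Singla [2017] prove $F(y/2)\ge f^+(y)/200$, which changes the marginals. Chekuri and Livanos [2021] prove $F(y)\ge(1-\max_iy_i)(1-1/e)f^+(y)$, which degenerates as one marginal approaches $1$. Theorem 4 keeps the marginals and does not restrict them. Lemma 9 is a variant of their bound, and the doubling argument is the new step.

A related bound follows from Lemma 3.1 of Ene and Nguyen [2027]. For each $y\in[\frac14,\frac34]^n$, it gives a vector $\gamma$ with $F(y)\ge\frac12\mathrm{OPT}-\langle\gamma,\,y-\frac14\mathbf 1-\frac12x\rangle$ for every maximizer $x$. Averaging over exact maximizers yields $F(\frac14\mathbf 1+\frac12\bar x)\ge\frac12\mathrm{OPT}$. Shrinking the modular fit towards the uniform distribution thus recovers ratio $1/2$.

## 7 Conclusions

We determined the worst-case ratio of differentiable double greedy after maximum likelihood training, up to constant factors. It is $\Theta(2^{-n})$ for general submodular hypotheses, exact maximizers and a fixed order. It is $\Theta(\alpha^2)$ for modular hypotheses and data of quality $\alpha$. We leave open the best constant in Theorem 4, and whether the class of all submodular functions also fails in a random order.

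## References

- N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.
- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- C. Chekuri, V. Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662, 2021.
- J. Djolonga, A. Krause. From MAP to marginals: Variational inference in Bayesian submodular models. *NIPS*, 2014.
- A. Ene, H. L. Nguyen. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924, 2027.
- A. Kulesza, F. Pereira. Structured learning with approximate inference. *NIPS*, 2007.
- H. Lin, J. Bilmes. Learning mixtures of submodular shells with application to document summarization. *UAI*, 2012.
- Z. Ou et al. Learning neural set functions under the optimal subset oracle. arXiv:2203.01693, 2022.
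- T. Robertson, F. T. Wright, R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- A. Rubinstein, S. Singla. Combinatorial prophet inequalities. *SODA*, 2017.
- S. Sakaue. Differentiable greedy algorithm for monotone submodular maximization: Guarantees, gradient estimators, and applications. *AISTATS*, 2021.
- U. Syed, R. E. Schapire. A game-theoretic approach to apprenticeship learning. *NIPS*, 2007.
- S. Tschiatschek, A. Sahin, A. Krause. Differentiable submodular maximization. *IJCAI*, 2018.
- B. Wilder, B. Dilkina, M. Tambe. Melding the data-decisions pipeline: Decision-focused learning for combinatorial optimization. *AAAI*, 2019.

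## A Proof of the Exponential Bounds (Theorem 1)

A *policy* is an array of acceptance probabilities $p_i(z)\in[0,1]$. It is *monotone* if each $p_i$ is non-increasing in $z$. A policy determines an output distribution and a likelihood. Its log-likelihood is a sum of separate terms for the items.

**Lemma 6.** *For a regular link, the policy of a submodular function is monotone.*

*Proof.* By submodularity, enlarging $z$ cannot increase $a_i$ or decrease $b_i$. ∎

We use two kinds of rules for a single item.

- A *threshold rule* consists of an affine function $\ell(z)$ with non-positive slopes and a number $\pi\in(0,1)$. It accepts with probability $1$, $\pi$ or $0$ when $\ell(z)$ is positive, zero or negative, respectively.
- A *two-level rule* accepts with probability $\pi$ if $z_j=1$ and $\pi'$ if $z_j=0$, for one earlier item $e_j$ and $0<\pi<\pi'<1$.

**Lemma 7.** *For a regular link, a policy made of such rules is a limit of policies of pairwise functions. The weight $w_{ji}$ is non-zero only if $z_j$ appears in the rule for $e_i$.*

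*Proof.* For the function (1),

$$a_i=\beta_i-\sum_{j<i}w_{ji}z_j,\qquad b_i=W_i-a_i,\qquad W_i=\sum_{k>i}w_{ik}.$$

We choose the affine functions $a_i$ in the order $i=n,\dots,1$. At step $i$, the number $W_i\ge0$ is already fixed. The map $\gamma(a)=g(a,W_i-a)$ is continuous and non-decreasing, with limits $0$ and $1$. Pick $\xi$ with $\gamma(\xi)=\pi$.

For a threshold rule, set $a_i=\xi+\Lambda\ell(z)$. A large enough $\Lambda$ gives any desired accuracy on the finitely many prefixes. For a two-level rule, pick $\xi'>\xi$ with $\gamma(\xi')=\pi'$ and set $a_i=\xi'-(\xi'-\xi)z_j$. ∎

Fix an item $e$. A sub-multiset $\mathcal B$ of the data is *pooled* for $e$ if $e$ has frequency $\pi\in(0,1)$ in $\mathcal B$ and the following holds. For every upward closed family of prefixes, the members of $\mathcal B$ with prefix in that family, if there are any, contain $e$ with frequency at least $\pi$.

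**Lemma 8.** *Let $\mathcal B$ be pooled for $e$. Among non-increasing acceptance probabilities $p(z)$, the log-likelihood of the decisions on $e$ in $\mathcal B$ is maximized exactly when $p=\pi$ on all prefixes occurring in $\mathcal B$.*

*Proof.* Each term is strictly concave in $p(z)$, with derivative $(x_e-\pi)/(\pi(1-\pi))$ at $\pi$. It suffices to show that the first-order change from the constant $\pi$ is non-positive. Since $\sum_{\mathcal B}(x_e-\pi)=0$,

$$\sum_{\mathcal B}(x_e-\pi)(p(z)-\pi)=-\int_0^1\sum_{\mathcal B:\ p(z)<\tau}(x_e-\pi)\,d\tau\le0,$$

because each family $\{z:p(z)<\tau\}$ is upward closed. ∎

**Part (a).** By regularity, some modular function induces the uniform distribution. A fitted distribution therefore has average log-likelihood at least $-n\log2$. It gives some training set probability at least $2^{-n}$, and $f$ is non-negative.

**Part (b).** We have $m\ge3$ and $K>2m$. Put $M=mK^2$.

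*Step 1: Frequencies.* Table 1 has $N=2M+(m+1)K+2m$ sets. The numbers of occurrences of $r_i,c,u,d,v,s$, each reduced by $M$, are

$$mK+m+1\;>\;mK+m\;>\;mK\;>\;(m-1)K+m\;>\;2K\;>\;K+2m.$$

So the items are sorted by frequency. The common frequency $\pi_r$ of the items $r_i$ satisfies

$$0<\pi_r-\frac12=\frac{(m-1)K+2}{2N}\le\frac1{4K}.$$

*Step 2: Pooled blocks.*

- **Item $r_i$.** All the data form a pooled block. An upward closed family that is neither empty nor everything contains the full prefix and omits the empty prefix. It thus includes all rows $T_1,T_2,T_3$ and excludes $O$. At most $K+m$ of its sets lack $r_i$. The frequency is at least $M/(M+K+m)\ge2/3\ge\pi_r$.
- **Item $v$.** The rows $L_j$ and $U_j$, for all $j$, form a pooled block with $\pi_v=K/(K+1)$. The prefix of $L_j$ is contained in that of $U_k$ whenever $k\ne j$. Hence an upward closed family that includes $l$ of the rows $L_j$ includes at least $l$ of the rows $U_k$. The latter have $K$ copies each.
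- **Item $u$.** The rows $O$, $L_j$ and $U_j$ form a pooled block with $\pi_u=mK/(M+mK+m)\le1/K$. An upward closed family that includes $O$ includes the whole block. Otherwise, the argument for $v$ gives frequency at least $K/(K+1)$. The rows $T_1,T_2,T_3$ share a prefix, so they form a second pooled block, with $\pi_u'=M/(M+K+m)>\pi_u$.
- **Item $d$.** The rows $T_2,T_3$ share a prefix and form a pooled block with $\pi_d=(m-2)K/M$.

Bound the log-likelihood of each block by Lemma 8, and that of every other training decision by $0$. This gives an upper bound $L^*$ on the average log-likelihood of every monotone policy. A monotone policy attains $L^*$ exactly when

$(\ast)$ it uses the block frequency on each block and makes every other training decision correctly with probability $1$.

*Step 3: The class approaches $L^*$.* Write $R=\sum_jx_{r_j}$ and consider the following rules.

| Item | Rule |
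|---|---|
| $r_i$ | threshold, $\ell=0$, $\pi=\pi_r$ |
| $c$ | threshold, $\ell=m-\frac12-R$ |
| $u$ | two-level, $\pi_u$ if $x_c=1$ and $\pi_u'$ if $x_c=0$ |
| $d$ | threshold, $\ell=1-2R-x_u+2m(1-x_c)$, $\pi=\pi_d$ |
| $v$ | threshold, $\ell=1-x_c-2x_d$, $\pi=\pi_v$ |
| $s$ | threshold, $\ell=1-2x_u$ |

The rules for $c$ and $s$ are correct on every row. On the rows $O,L_j,U_j,T_1,T_2,T_3$, the function $\ell$ takes the values $1,-1,2-2m,1,0,0$ for $d$, and $-2,0,0,-1,-1,1$ for $v$. So $(\ast)$ holds. The rules involve $2m+6\le2n$ pairs of items. Lemmas 6 and 7 now give $\sup_{\mathcal H}L=L^*$.

*Step 4: Every optimum fails.* Let $P$ be fitted. Pass to a subsequence of the defining sequence along which the policies converge. The limit is monotone, induces $P$ and attains $L^*$, so it satisfies $(\ast)$.

This policy accepts $r_i$ with probability $\pi_r$ at the empty and the full prefix, and hence at every prefix. The items $r_i$ are therefore independent. The probability that all or none are accepted is

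$$\pi_r^m+(1-\pi_r)^m\le2^{-m}\left(\Big(1+\frac1{2K}\Big)^m+1\right)\le2^{-m}(e^{1/4}+1)<3\cdot2^{-m}.$$

Otherwise, let $r_j$ be accepted and $r_k$ rejected. Monotonicity and $(\ast)$ control the next four decisions.

1. The prefix is contained in that of $U_k$, so $c$ is accepted.
2. The prefix contains that of $L_j$, so $u$ is accepted with probability at most $\pi_u\le1/K$. Suppose it is rejected.
3. The prefix contains that of $L_j$, so $d$ is rejected.
4. The prefix is contained in that of $U_k$, so $v$ is rejected with probability at most $1-\pi_v\le1/K$.

If $u$ is rejected and $v$ is accepted, then $f=0$. Since $f\le1=\mathrm{OPT}$,

$$\mathbb E_Pf\le3\cdot2^{-m}+\frac2K=\frac8K=128\cdot2^{-n}.\qquad∎$$

## B Proof of the Bound for Uniform Data (Theorem 2)

Start from Table 1, with $n_0=m+5$ items and training sets $X_1,\dots,X_N$. Append one item $\bar e$ for each original item $e$, and then items $o_1,\dots,o_N$. The new ground set has size $n=2n_0+N=\Theta(K^2\log K)$. The sets

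$$\tilde X_l=X_l\cup\{\bar e:e\notin X_l\}\cup\{o_l\}$$

are distinct and have size $n_0+1$. Define

$$\psi(S)=n^2-(|S|-n_0-1)^2+\mathbf 1\big[S\in\{\tilde X_1,\dots,\tilde X_N\}\big].$$

The second differences of the quadratic term equal $-2$, and those of the indicator are at most $2$. So $\psi$ is submodular. It takes values in $[0,n^2+1]$, and its maximizers are exactly the sets $\tilde X_l$. These also maximize $f$, so they are exactly the maximizers of

$$\tilde f=f+\frac{\psi}{K(n^2+1)}.$$

We extend Steps 2 and 3 of Appendix A to the new items. For $\bar e$, the threshold rule $\ell=1-2x_e$ is correct on all the data.

For $o_l$, let $\ell(z)=-|z\setminus\tilde X_l|$. On training prefixes, this vanishes exactly at the prefix of $\tilde X_l$. Indeed, vanishing requires the same pattern on the first $2n_0$ items and no earlier item $o_{l'}$. If several training sets share this prefix, they form a pooled block, and we use $\ell$ with their frequency. If only $\tilde X_l$ has it, we use $\ell+\frac12$. In both cases, all other training sets correctly reject $o_l$.

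The upper bound on the likelihood is thus approached again, and Step 4 applies unchanged to the first $n_0$ items. Every fitted distribution satisfies $\mathbb E_P\tilde f\le9/K=O(\sqrt{\log n/n})$, while $\max\tilde f\ge1$. ∎

## C Proof of the Bound for Random Orders (Theorem 3)

By scaling both functions, we may assume $t=1$. Partition $\mathcal V$ into sets $A,B,C$ of size $k$, and let

$$f(S)=\frac{|S\cap A|\,|B\setminus S|}{\sqrt k}+\frac{|S\cap C|}4,$$

$$h_0(S)=\sqrt k\sum_{i\in A,\,j\in B}(x_i+x_j-2x_ix_j)+\frac{\sqrt k}2\big(|A\setminus S|+|S\cap B|\big)+\frac{|S\cap C|}2.$$

Both are non-negative and submodular. The unique maximizer of $f$ is $X=A\cup C$, with value $k^{3/2}+k/4$.

Call a decision *correct* if it agrees with $X$. For a multilinear quadratic function, $a_i-b_i$ is twice its partial derivative in $x_i$, with the later coordinates set to $1/2$. For an item of $A\cup B$, let $l$ be the number of earlier items from the other of the two sets. The logit of a correct decision is then as follows.

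| Situation | Under $h_0$ | Under $f$ |
|---|---|---|
| item of $C$ | $1$ | $1/2$ |
| item of $A\cup B$, earlier decisions on $A\cup B$ all correct | $(2l-1)\sqrt k$ | $(k+l)/\sqrt k$ |
| item of $A\cup B$, earlier decisions on $A\cup B$ all wrong | $-(2l+1)\sqrt k$ | not needed |

Under $h_0$, all decisions on $A\cup B$ are wrong with probability at least $1-2ke^{-\sqrt k}$, and then $f\le k/4$. Under $f$, they are all correct with at least the same probability, and then $f\ge k^{3/2}$. This proves both claims about ratios, in every order.

It remains to identify the maximizer of (2). Let $J(\lambda)=L((1-\lambda)h_0+\lambda f)$. The logits are affine in $\lambda$, so $J$ is concave. Writing $\ell_i^0$ and $\ell_i^f$ for the logits along $X$,

$$J'(0)=\sum_i\sigma(-\ell_i^0)(\ell_i^f-\ell_i^0).$$

Each item of $C$ contributes $-\sigma(-1)/2\le-1/8$. An item of $A\cup B$ contributes at most $2\sqrt k$ if $l=0$, and at most $2\sqrt k\,e^{-\sqrt k}$ otherwise. If $q$ items have $l=0$, then

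$$J'(0)\le-\frac k8+2q\sqrt k+4k^{3/2}e^{-\sqrt k}.$$

In a random order, the first $j$ items of $A\cup B$ lie in the same set with probability at most $2^{1-j}$. Thus $q\le\sqrt k/20$ with probability $1-2^{-\Omega(\sqrt k)}$. In that event, $J'(0)<0$ for large $k$, and $\lambda=0$ is the unique maximizer. ∎

## D Proof of the Quadratic Correlation Gap (Theorem 4)

We use two standard facts. The multilinear extension of a submodular function is concave along non-negative directions, because its second partial derivatives are non-positive. A non-negative submodular function is subadditive.

**Lemma 9.** *Let $\psi$ be non-negative and submodular, with multilinear extension $\Psi$. If a random set $A$ has marginals $y\in[0,\frac12]^n$, then*

$$\Psi(y)\ge\kappa\,\mathbb E\psi(A)+\tfrac14\psi(\emptyset),\qquad\kappa=\tfrac12\log2.$$

*Proof.* For $\tau\in(0,1]$, let $\eta=1-\tau/2$ and $z=\tau y+\eta\mathbf 1_A\in[0,1]^n$. The coordinates of $z$ are at least $\eta$ on $A$ and at most $1-\eta$ outside $A$. Let $z'$ agree with $z$ on $A$ and vanish elsewhere. Then

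$$z=\eta z'+(1-\eta)z^+,\qquad z'=\eta\mathbf 1_A+(1-\eta)z^-$$

for points $z^+\ge z'$ and $z^-\le\mathbf 1_A$ of the cube. Concavity and non-negativity give $\Psi(z)\ge\eta\Psi(z')\ge\eta^2\psi(A)$.

Let $H(\tau)=\Psi(\tau y)$. Concavity also gives $\Psi(z)\le H(\tau)+\eta\langle\nabla\Psi(\tau y),\mathbf 1_A\rangle$. Taking expectations, $H+\eta H'\ge\eta^2\,\mathbb E\psi(A)$. Therefore

$$\frac{d}{d\tau}\frac H{\eta^2}=\frac{H+\eta H'}{\eta^3}\ge\frac{\mathbb E\psi(A)}\eta.$$

Integrating over $[0,1]$ yields $4\Psi(y)-\psi(\emptyset)\ge2\log2\cdot\mathbb E\psi(A)$. ∎

**The inequality.** Normalize $\mathrm{OPT}=1$ and assume $\alpha>0$. Let $\mathcal V_1$ be the set of items with $\bar x_i>1/2$, and let $\mathcal V_0$ be its complement. For $A\subseteq\mathcal V_0$ and $B\subseteq\mathcal V_1$, define

$$\phi(A,B)=f\big(A\cup(\mathcal V_1\setminus B)\big)\in[0,1].$$

This function is submodular in each argument separately. For $A\subseteq\hat A$ and $B\subseteq\hat B$, submodularity of $f$ also gives

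$$\phi(\hat A,\hat B)+\phi(A,B)\ge\phi(\hat A,B)+\phi(A,\hat B). \tag{3}$$

Let $S_1,S_2,\dots$ be independent copies of the random set. Put $A_j=S_j\cap\mathcal V_0$ and $B_j=\mathcal V_1\setminus S_j$. Both have marginals at most $1/2$. Define

$$\delta=\mathbb E\big[\phi(A_1,B_2)+\phi(A_1,\emptyset)+\phi(\emptyset,B_1)\big].$$

*Step 1: $F(\bar x)$ is at least a multiple of $\delta$.* We have $F(\bar x)=\mathbb E\phi(R_0,R_1)$, where $R_0$ and $R_1$ have independent coordinates with the marginals of $A_1$ and $B_1$. Take them independent of each other and of the samples. Applying Lemma 9 to the first argument and then to the second,

$$\begin{aligned}F(\bar x)&\ge\kappa\,\mathbb E\phi(A_1,R_1)+\tfrac14\mathbb E\phi(\emptyset,R_1)\\&\ge\kappa^2\,\mathbb E\phi(A_1,B_2)+\tfrac\kappa4\,\mathbb E\phi(A_1,\emptyset)+\tfrac\kappa4\,\mathbb E\phi(\emptyset,B_1)\ \ge\ \tfrac\kappa4\,\delta,\end{aligned}$$

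since $\kappa\ge1/4$.

*Step 2: Doubling.* Let $q_k=\mathbb E\phi\big(\bigcup_{j\le k}A_j,\bigcup_{j\le k}B_j\big)$, so that $q_1=\alpha$ and $q_k\le1$. Let $(A,B)$ be the unions over the first $k$ samples, and $(A',B')$ the unions over the next $k$. Three applications of (3), together with $\phi\ge0$, give

$$\begin{aligned}\phi(A\cup A',B\cup B')&\ge\phi(A\cup A',B')+\phi(A,B\cup B')-\phi(A,B'),\\ \phi(A\cup A',B')&\ge\phi(A',B')-\phi(A',\emptyset),\\ \phi(A,B\cup B')&\ge\phi(A,B)-\phi(\emptyset,B).\end{aligned}$$

By subadditivity in each argument,

$$\mathbb E\phi(A,B')\le k^2\,\mathbb E\phi(A_1,B_2),\qquad\mathbb E\phi(A',\emptyset)\le k\,\mathbb E\phi(A_1,\emptyset),\qquad\mathbb E\phi(\emptyset,B)\le k\,\mathbb E\phi(\emptyset,B_1).$$

Hence $q_{2k}\ge2q_k-k^2\delta$. By induction, every power of two $k$ satisfies

$$1\ge q_k\ge k\alpha-\binom k2\delta.$$

*Step 3: Choosing $k$.* Take the power of two for which $\gamma=k\alpha$ lies in $[\frac32,3)$. On this interval, $(\gamma-1)/\gamma^2\ge2/9$. So

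$$\delta\ge\frac{2(k\alpha-1)}{k^2}=2\alpha^2\,\frac{\gamma-1}{\gamma^2}\ge\frac49\alpha^2.$$

Step 1 now gives $F(\bar x)\ge\frac{\log2}{18}\alpha^2\ge\alpha^2/26$.

**The matching example.** Take the usual single directed edge, $f(x)=x_u(1-x_v)$. Let the random set be $\{u\}$ with probability $\alpha$ and $\{v\}$ otherwise. Its expected value is $\alpha$, and $F(\bar x)=\alpha^2$. ∎
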